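# WHEN TO HAND OVER: MINIMAX REGRET OF EXPERT ALLOCATION UNDER LEARNER-COUPLED DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

As an imitation learner improves, its most cost-effective supervisor should pass from senior experts to junior ones. This handover motivates the COACH framework, but COACH's regret bound does not use it. We determine how much it can help. Consider $M$ ordered experts and $K\ge M$ episodes with utilities in $[0,1]$. Mean utilities may depend on the whole training history, they change by at most a known amount $\rho$ per episode, and a best expert moves only toward the junior end. We prove that, up to logarithmic factors, the minimax regret against the best expert of each episode is

$$\min\Big\{K,\ M\sqrt K,\ \max\big\{\sqrt{MK},\ (M^3\rho K^5)^{1/7},\ \rho^{1/3}K\big\}\Big\}.$$

At intermediate drift, this is polynomially smaller than the rates given by drifting and switching bandits, and polynomially larger than the stationary rate. The upper bound searches near experts that were drawn when others were ruled out. The lower bound holds for every allocator, and hides the best expert among short-lived decoys.

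## 1 INTRODUCTION

Interactive imitation learning pays for every supervised episode, and supervisors differ in skill and price. COACH (Anonymous, 2027) treats the choice of supervisor as a bandit problem. Its motivation has two parts. First, utilities are *coupled* to training, because each allocation changes the learner. Second, the change has a *direction*, because a better learner can be handed to a more junior expert.

COACH's analysis allows the coupling but does not use the direction. Its supervision bound (Lemma A.7 there) is conditional on calibrated confidence widths, and its residual terms may be linear in the horizon. This leaves a question about every possible replacement for its supervision bandit: *how small can the regret be when the best expert moves in only one direction?*

Existing theory offers two upper bounds. Slow drift gives regret of order $\sqrt{MK}+(M\rho)^{1/3}K$. A handover has fewer than $M$ switches, which gives order $M\sqrt K$. The matching lower bounds repeatedly redraw the best arm from all $M$ arms, and a handover forbids this. To our knowledge, the best lower bound available under handover is the stationary one, $\sqrt{MK}$.

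We close this gap up to logarithms. Under bounded drift and handover (Assumptions 1 and 2), our contributions are:

- **An algorithm.** Given $\rho$ and $K$, it attains regret $\tilde O\big(\sqrt{MK}+(M^3\rho K^5)^{1/7}+\rho^{1/3}K\big)$. Ignoring logarithms, this improves the better of the two earlier bounds by up to a factor $M^{2/7}$.
- **A matching lower bound.** For every allocator, a history-dependent environment forces the rate in the abstract, up to a factor $O(\log M)$.
- **Consequences for COACH's setting.** The characterization extends to many scenarios presented in a worst-case order. The lower bound also holds for COACH's cost-sensitive utility, with fixed episode costs and a failure penalty of at least one.

## 2 Related Work

**Drifting and Switching Bandits.** Besbes et al. (2014) obtain the rate $(MV)^{1/3}K^{2/3}$ for total variation $V$, and Krishnamurthy & Gopalan (2021) study per-round drift. Regret $\tilde O(\sqrt{SMK})$ against $S$ switches is due to Auer et al. (2002); we use the high-probability version of Neu (2015). Suk & Kpotufe (2022) and Zhang (2026) adapt to unknown $S$ in environments fixed in advance. These bounds do not benefit from an ordering of the switches.

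**Monotone Structure.** Chen (2021) requires the player's own actions to be monotone. Han et al. (2020) eliminate actions from one end when the optimal action is monotone in a context and each action also gives feedback on larger ones. Our pointer uses the same elimination principle, with ordinary bandit feedback and drifting means. Our penalized index follows the unbalanced confidence-bound algorithms of Lattimore (2015). Reusing old search locations is related in spirit to mixing past posteriors (Bousquet & Warmuth, 2002).

**Adaptive Adversaries and Hidden Paths.** Withdrawing an arm's advantage in response to the player is a known device (Marinov & Zimmert, 2021; Bacchiocchi et al., 2026). Unpredictable multiscale paths come from Benjamini et al. (1998) and Häggström & Mossel (1998). Arias-Castro et al. (2008) combine them with a second-moment argument to hide a weak trail from a passive observer, and Lemma A.6 adapts that argument. Here the observer is active, and the drift limit can keep an advantage in place until it has been detected. The decoys and their analysis handle this difficulty.

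## 3 Problem Formulation

**Protocol.** Experts $1,\dots,M$ are ordered from senior to junior, and $K\ge M\ge2$. Before episode $k$, the environment assigns each expert $e$ a utility distribution on $[0,1]$ with mean $\mu_{k,e}$. It may use the entire past and its own randomness. The allocator then chooses $e_k$ and observes a utility drawn from that expert's distribution.

We first treat one scenario. COACH's context consists of scenario features and a recent success rate, so it then adds nothing to the observed history.

**Assumption 1 (Bounded drift).** Almost surely, $|\mu_{k+1,e}-\mu_{k,e}|\le\rho$ for all $k$ and $e$.

**Assumption 2 (Handover).** Almost surely, there are $v_1\le v_2\le\dots\le v_K$ with $v_k\in\arg\max_e\mu_{k,e}$.

COACH makes a drift assumption on its curriculum rewards, and Assumption 1 is the analogue for supervision. In Assumption 2, we can take $v_k$ to be the smallest maximizer that is at least $v_{k-1}$. Then $v_k$ is determined before the choice of $e_k$. Ties are allowed, and the utilities need not be unimodal in $e$.

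**Objective.** We use COACH's supervision regret (Eq. (11) there):

$$R_{\rm sup}=\mathbb E\sum_{k=1}^K\Big(\max_e\mu_{k,e}-\mu_{k,e_k}\Big).$$

Let $R^*(M,K,\rho)$ be its infimum over allocators that know $M,K,\rho$, of its supremum over environments satisfying both assumptions. Define

$$\epsilon_0=\sqrt{M/K},\qquad \epsilon_1=(M^3\rho/K^2)^{1/7},\qquad \epsilon_2=\rho^{1/3},$$

$$\Phi(M,K,\rho)=K\min\big\{1,\ M/\sqrt K,\ \max\{\epsilon_0,\epsilon_1,\epsilon_2\}\big\}.\tag{1}$$

## 4 Methodology

### 4.1 Groups and the Pointer

At accuracy $\epsilon$, the means stay nearly fixed for $\epsilon/\rho$ episodes. This is enough time to test about $\epsilon^3/\rho$ experts. Accordingly, set

$$\Lambda=3\ln K,\quad \epsilon=3\sqrt\Lambda\max\{\epsilon_0,\epsilon_1,\epsilon_2\},\quad s=\min\Big\{M,\Big\lfloor\frac{\epsilon^3}{9\Lambda\rho}\Big\rfloor\Big\},\quad \tau=\Big\lceil\frac{8s\Lambda}{\epsilon^2}\Big\rceil,\tag{2}$$

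with $s=M$ if $\rho=0$. We assume $\epsilon\le1$, since otherwise every allocator has regret at most $\epsilon K$.

Split the experts into $W=\lceil M/s\rceil$ consecutive *groups* of size at most $s$, and split time into *batches* of $\tau$ episodes. A *pointer* $u$ marks the first group not yet ruled out. Once every expert in that group is shown to be suboptimal, the handover has passed it for good.

### 4.2 Anchored Search

To rule out a group, the allocator must find a better expert, which may be far away. It keeps a log of groups, called *anchors*, that were drawn in batches where the pointer advanced. With $H=\lceil\sqrt W\rceil$, one *search draw* is made as follows.

- With probability $1/2$, return a uniformly random group.
- Otherwise, draw $r$ uniformly from $\{1,\dots,H\}$ and $a$ uniformly from $\{1,\dots,r\}$. Return the $a$-th most recent anchor plus $r-a$. If that anchor or group does not exist, return group 1.

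The log gains one anchor per pointer step. The total aging of anchors and the total movement of the best group are therefore both at most $W$. These two budgets limit the cost of search to $O(W^{3/2})$ draws.

### 4.3 The Anchored Handover Algorithm

If expert $e$ has been used $n_e$ times in the current batch with average utility $\hat\mu_e$, put $w_e=\sqrt{\Lambda/n_e}+\epsilon$ and $U_e=\hat\mu_e+w_e$. Put $U_e=\infty$ if $n_e=0$. Let $I=\lceil1/\epsilon\rceil$.

**Algorithm 1 (Anchored Handover).** Start with $u=1$ and an empty log. In each batch:

1. **List.** The *pointer list* is $u,u+1,\dots,u+I-1$, truncated at $W$. The *search list* consists of $I$ independent search draws. An expert's *rank* $i_e$ is the first position at which its group occurs in either list. A listed expert is *resolved* once $n_e\ge\Lambda/(i_e\epsilon)^2$.
2. **Select.** Take a listed expert maximizing $U_e-4i_e\epsilon$. If it is unresolved, use it once and repeat this step. Otherwise, call it the *leader* and set $\ell=\hat\mu_e-w_e$.
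3. **Test.** Use each expert in the pointer list until it is resolved or $U_e<\ell$. Let $d$ be the number of initial groups of that list in which every expert has $U_e<\ell$.
4. **Update.** Set $u\leftarrow\min\{u+d,W\}$. Append the first $d$ entries of the search list to the log. Use the leader for the rest of the batch.

**Theoretical Performance.** Under Assumptions 1 and 2, Algorithm 1 has regret $O(\epsilon K\ln K)$ (Proposition A.3). The seventh root arises from equating the horizon with $W^{3/2}$ batches: $(M\rho/\epsilon^3)^{3/2}\cdot\epsilon/\rho=K$.

## 5 Results

### 5.1 The Minimax Rate

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $K\ge M\ge2$ and $\rho\ge0$,*

$$\frac{c\,\Phi(M,K,\rho)}{\ln M}\ \le\ R^*(M,K,\rho)\ \le\ C\,\Phi(M,K,\rho)\,\ln^{3/2}K .$$

Table 1: Regret divided by $\sqrt K$, for $K\ge M^2$ and $x=\rho K^{3/2}$, ignoring logarithms.

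| Drift | Best earlier upper bound | Minimax rate |
|---|---|---|
| $x\le M^{1/2}$ | $M^{1/2}$ | $M^{1/2}$ |
| $M^{1/2}\le x\le M^{9/4}$ | $\min\{(Mx)^{1/3},M\}$ | $(M^3x)^{1/7}$ |
| $M^{9/4}\le x\le M^3$ | $M$ | $x^{1/3}$ |
| $x\ge M^3$ | $M$ | $M$ |

### 5.2 Why the Rate Cannot Be Improved

The hard environment moves a hidden position along an unpredictable increasing path. It raises the expert at that position only when the allocator is unlikely to use that expert often.

With fast drift, each advantage disappears before it can be confirmed. This gives the last two rows of Table 1.

With slower drift, the allocator sometimes confirms a raised expert. The environment therefore adds rare *decoy* windows, in which a sparse random set is raised and a second one is lowered. Lowering the second set gives a pointwise comparison between the likelihoods of a decoy and of a true discovery. Each decoy window forces the handover to advance past about $s$ experts, so only about $M/s$ are available. They conceal about $\sqrt{M/s}$ true discoveries, which gives the second row.

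### 5.3 Many Scenarios and Cost-Sensitive Utility

**Corollary 2.** *Let $K\ge NM$. Suppose the environment presents one of $N$ scenarios before each episode, and Assumptions 1 and 2 hold along the visits to each scenario. Then the minimax regret is $N\Phi(M,K/N,\rho)$, up to constants and the logarithmic factors of Theorem 1.*

With fixed episode costs and failure penalty $\psi\ge1$, COACH's normalized utility is a success indicator times a known constant $c_e\in[1/2,1]$.

**Corollary 3.** *The lower bound of Theorem 1 holds, with a smaller constant, for utilities of this form and every choice of $c_1,\dots,c_M\in[1/2,1]$. If $\rho K\le1$, it holds even when each expert's success probability is nondecreasing in time.*

All proofs are in Appendix A.

## 6 Discussion

**Implications for COACH.** COACH permits its supervision backend to be replaced. Theorem 1 gives the best guarantee that a replacement can offer on this class, up to logarithms. It also constrains COACH's own bound. Any calibration constants valid throughout the class must satisfy $c_\alpha\sqrt{2KQ_K}+2B_K+\varepsilon K\ge c\,\Phi/\ln M$, in that paper's notation.

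**Limitations.** As in COACH, regret is measured along the realized history and does not describe the final imitation policy. The hard environment is tailored to the allocator and reacts to its choices, so the lower bound does not apply to means fixed in advance. Algorithm 1 needs $\rho$. We do not settle adaptation to unknown drift or the exact logarithmic factors.

## 7 Conclusion

Under bounded, learner-coupled drift, a one-way handover reduces supervision regret polynomially over a range of drift rates. It stops helping, up to logarithms, once $\rho\ge M^3K^{-3/2}$. Equation (1) gives the rate across the whole range.

## A Theoretical Derivations

Sections A.1–A.2 analyze Algorithm 1. Sections A.3–A.5 prove the lower bound and use their own parameters. Section A.6 combines the two.

### A.1 Regret Within a Batch

By Eq. (2), $s\ge1$ and $\tau\le9s\Lambda/\epsilon^2$. Hence $\rho\tau\le\epsilon$ and $\tau\le K$. At most $2s$ experts have any given rank, so Steps 2 and 3 take at most $2s(I+2\Lambda/\epsilon^2)\le\tau$ episodes. If the last batch is unfinished, we complete it with frozen means, which only adds regret.

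Let $\bar\mu_e$ be the mean in the first episode of a batch. Means stay within $\epsilon$ of these values during the batch. For a fixed batch, expert and count $n$, the Azuma–Hoeffding inequality shows that the average noise in the first $n$ uses exceeds $\sqrt{\Lambda/n}$ in absolute value with probability at most $2\exp(-2\Lambda)$. There are at most $K^3$ such triples. Thus the event

$$\mathcal C=\{|\hat\mu_e-\bar\mu_e|\le w_e\text{ whenever }n_e\ge1,\text{ in every batch}\}$$

has probability at least $1-2K^{-3}$.

For a given batch, let $y$ be the group containing $v_k$ in its first episode. Write $\bar\mu^*=\max_e\bar\mu_e$ and $\operatorname{gap}(e)=\bar\mu^*-\bar\mu_e$. The gap of a group is the smallest gap of its members. With $i$ ranging over the positions of the pointer list, define

$$h=\min\Big\{1,\ \min_i\big(\operatorname{gap}(\text{group }u+i-1)+4i\epsilon\big)\Big\},\qquad \nu=\Big\lfloor\frac h{16\epsilon}\Big\rfloor\le I .$$

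Both $y$ and $\nu$ are determined before the search list is drawn. Call the batch a *find* if $y$ is among the first $\nu$ entries of that list.

**Lemma A.1 (One batch).** *On $\mathcal C$, every batch satisfies:*

1. *$u+d\le y$, where $u$ is the pointer at the start of the batch;*
2. *its regret is at most $\epsilon\tau(16\nu+22+2\ln I)$;*
3. *if it is a find, then $d\ge\nu$.*

*Proof.* Let $g$ be the minimum of $\operatorname{gap}(e)+4i_e\epsilon$ over listed experts. Then $\min\{1,g\}\le h$.

The largest index in Step 2 is always at least $\bar\mu^*-g$. A resolved expert has $w_e\le2i_e\epsilon$, so $\ell=U_e-2w_e$ is at least the leader's index. Therefore

$$\bar\mu^*-g\le\ell\le\bar\mu_{\rm leader}\le\bar\mu^* .\tag{3}$$

(1) By induction and Assumption 2, $u\le y$. A best expert has $U_e\ge\bar\mu^*\ge\ell$, so the pointer cannot pass group $y$.

(2) Every expert used in Step 2 or 3 has $U_e\ge\bar\mu^*-g$ at that moment. If $n_e\ge1$, its gap is thus at most $h+2\epsilon+2\sqrt{\Lambda/n_e}$. Its first use has gap at most 1. It is used in these steps only while unresolved, so its first use and its square-root terms total at most $1+4\Lambda/(i_e\epsilon)$. Summing over experts gives at most

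$$2s\big(I+4\Lambda(1+\ln I)/\epsilon\big)\le2\epsilon\tau(1+\ln I).$$

The leader has gap at most $h$ by Eq. (3). Drift adds at most $2\epsilon$ to each episode's regret. The claim follows from $h\le16\epsilon(\nu+1)$.

(3) If $d<I$, then group $u+d$ exists by (1), and it contains a resolved expert with $U_e\ge\ell$ and $i_e\le d+1$. That expert has gap at most $g+4(d+1)\epsilon$, so

$$h\le g+8(d+1)\epsilon .$$

This also holds if $d=I$, because $h\le1$. In a find, $\nu\ge1$ and $g\le4\nu\epsilon$. Hence $16\nu\le4\nu+8(d+1)$, that is, $d\ge\frac32\nu-1$. Since $d$ is an integer, $d\ge\nu$. □

### A.2 The Cost of Search

**Lemma A.2 (Anchored search).** *Summing over batches $b$, we have $\mathbb E\sum_b\nu_b=O(W^{3/2})$.*

*Proof.* Let $q_b\ge1/(2W)$ be the probability that one search draw in batch $b$ equals $y_b$. Given the past, a find has probability

$$1-(1-q_b)^{\nu_b}\ge\frac{\nu_bq_b}{1+\nu_bq_b}.$$

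Consequently,

$$\mathbb E\sum_b\nu_b\le\mathbb E\sum_{\text{finds }b}\Big(\nu_b+\frac1{q_b}\Big).\tag{4}$$

Work on $\mathcal C$. By Lemma A.1, $\sum_bd_b\le W$, and so $\sum_{\text{finds}}\nu_b\le W$. The same lemma shows that every find appends $y_b$ to the log.

Let $b<b'$ be consecutive finds. At the start of $b'$, the anchor $y_b$ is the $a$-th most recent for some $1\le a\le d_b+\dots+d_{b'-1}$. Put $r=a+y_{b'}-y_b\ge a$.

- If $r\le H$, the anchored draw gives $q_{b'}\ge1/(2Hr)$.
- If $r>H$, the uniform draw gives the same bound, because $W\le H^2$.

Over all consecutive pairs, the values of $r$ sum to at most $2W$. The first find has $1/q_b\le2W$. The sum on the right of Eq. (4) is therefore at most $3W+4HW$ on $\mathcal C$. Off $\mathcal C$ it is at most $K(I+2W)\le3K^2$, which contributes $O(1)$ in expectation. □

**Proposition A.3 (Upper bound).** *Under Assumptions 1 and 2, Algorithm 1 has $R_{\rm sup}=O(\epsilon K\ln K)$.*

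*Proof.* Lemmas A.1 and A.2, together with $\tau\le K$, give $R_{\rm sup}=O(\epsilon K\ln K+\epsilon\tau W^{3/2})$. If $s=M$, then $\tau W^{3/2}\le K$. Otherwise $s\ge\epsilon^3/(18\Lambda\rho)$ and $W\le2M/s$, so

$$\tau W^{3/2}=O\Big(\frac{\Lambda M^{3/2}}{\epsilon^2\sqrt s}\Big)=O\big(\Lambda^{3/2}K(\epsilon_1/\epsilon)^{7/2}\big)=O(K).\qquad\square$$

### A.3 The Hard Environment

Fix an allocator. Describe it by the conditional law of each choice given earlier choices and utilities, which integrates out its private randomness. All utilities below are Bernoulli.

**Parameters.** Let $\rho>0$ and $\sqrt{M/K}\le\Delta\le1/16$. Put $s=\lceil64\Delta^3/\rho\rceil$ and $\Gamma=\Delta^2K/M\ge1$. For a small absolute constant $c_0$, assume one of the following:

$$\text{(a) }\ s=1\ \text{ and }\ \Gamma\le\frac{c_0M}{\ln^2M};\qquad\qquad\text{(b) }\ \Gamma^2s\le\frac{c_0M}{\ln^3M}.\tag{5}$$

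For small $c_0$, either condition forces $\ln M\ge8$ and $M\ge4096s$. Set

$$m=\Big\lfloor\frac1{16\Delta^2}\Big\rfloor,\qquad T=sm,\qquad\kappa=\frac{256s}M,\qquad n=\Big\lfloor\frac1{16\kappa}\Big\rfloor .$$

Then $16\le T\le K$, $m\ge1/(32\Delta^2)$ and $\kappa\le1/16$.

A *window* has $T$ episodes, and an *epoch* has $n$ windows. Let $S=2^L$ be the least power of two with $S\ge2$ and $SnT\ge K$. Since $nT\ge2^{-18}M/\Delta^2$, we have $S\le2^{19}\Gamma$.

In case (a), put $\pi=\sigma=0$ and $\chi=1$. In case (b), put

$$\pi=\frac1{S\ln M},\quad p=\frac1{8s},\quad\sigma=\lceil16s\ln M\rceil,\quad\delta=\frac{\pi p}2,\quad\chi=\frac1{4\delta}=4sS\ln M .$$

Let $D=\lceil2L\chi\rceil$. The product $LDS$ is $O(\Gamma\ln^2M)$ in case (a) and $O(\Gamma^2s\ln^3M)$ in case (b). So, for small $c_0$,

$$LDS\le M/5,\qquad\sigma(S+1)\le M/10,\qquad\pi\le1/16 .\tag{6}$$

**Hidden path.** Index epochs by $0,\dots,S-1$. For each dyadic interval $J=[j_0,j_1)\subset[0,S)$ of length $1,2,\dots,S/2$, independently draw a uniform integer $\xi_J\in[Dj_0,Dj_1)$. Draw an independent uniform offset $O\in\{1,\dots,\lceil M/2\rceil\}$, and set

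$$z_i=\sum_{J\ni i}\xi_J,\qquad x_i=O+z_i .$$

Each of the $L$ lengths contributes a nondecreasing sequence in $[0,DS)$. Thus $x$ is nondecreasing and $z_i\le M/5$.

**Profiles.** In episode $j$ of a window, an expert is *neutral*, *raised* or *lowered*, with mean $\frac12$, $\frac12+\phi_j$ or $\frac12-\phi_j$ respectively, where

$$\phi_j=2\Delta\min\{j,T-j\}/T .$$

Its status is fixed throughout the window. Episodes after the last full window are neutral. The drift is at most $2\Delta/T\le64\Delta^3/s\le\rho$, so Assumption 1 holds. Also $\sum_j\phi_j\ge0.49\Delta T$.

Given the past, let $Q$ be the law of the window's transcript when all experts are neutral. Let $N_e$ count the uses of $e$ in the window, and put

$$\theta_e=\min\{N_e/m,1\},\qquad\kappa_e=\mathbb E_Q\theta_e .$$

Call $e$ *light* if $\kappa_e\le\kappa$, and *heavy* otherwise. Since $\sum_e\kappa_e\le s$, at most $M/256$ experts are heavy. Call $e$ *exposed* if $N_e\ge m$. At most $s$ experts are exposed.

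If $Y_j$ is the observed utility, write $\zeta_j=2\phi_j(2Y_j-1)$. Relative to $Q$, raising or lowering $e$ multiplies the likelihood by

$$X_e=\prod_{j:\,e_j=e}(1+\zeta_j)\qquad\text{or}\qquad X_e^-=\prod_{j:\,e_j=e}(1-\zeta_j).$$

**Window types.** Each window ends with a *tag*, which is "quiet", "loud" or an expert. Tags are internal to the environment. Let $a_t$ count the non-quiet tags before window $t$. Suppose window $t$ lies in epoch $i$. Its *position* is $v=x_i+\sigma a_t$.

The window is *eligible* if $v\le M$, expert $v$ is light, and the epoch has not retired. An epoch *retires* after an eligible window whose tag equals its position. Each window has one of three types.

- **Decoy**, with probability $\pi$, independently of the past. Each expert is independently raised with probability $p$, lowered with probability $p$, and neutral otherwise. The transcript then has $Q$-density
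$$Z=\prod_e(1-2p+pX_e+pX_e^-).$$
Given the transcript, each exposed $e$ becomes the tag with probability $pX_e/(2Z)$. With the remaining probability, the tag is loud.
- **Solo**, if the window is eligible and not a decoy. Only $v$ is raised. In case (b), the tag is $v$ if $v$ is exposed, and quiet otherwise. In case (a), it is always quiet.
- **Idle**, otherwise. All experts are neutral and the tag is quiet.

The next lemma shows that the decoy tag probabilities sum to at most one.

**Lemma A.4 (Decoy domination).** *In case (b), every transcript satisfies $Z\ge\frac p2\sum_{e\text{ exposed}}X_e$.*

*Proof.* There are at most $s$ exposed experts. Expanding their factors and keeping the terms linear in the $X_e$ gives at least

$$(1-2p)^s\,p\sum_{e\text{ exposed}}X_e\ge\tfrac34\,p\sum_{e\text{ exposed}}X_e .$$

By the weighted AM–GM inequality, each remaining factor is at least $(X_eX_e^-)^p\ge(1-4\Delta^2)^{pN_e}$. Their product is at least $\exp(-8\Delta^2pT)\ge\exp(-1/16)>2/3$. □

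**Enforcing the handover.** Call the process above *ideal*. The actual environment follows it until the first window in which either

- $v+\sigma>M$, or
- a decoy is drawn with no raised expert in $[v,v+\sigma]$.

Before that window is played, the environment *stops*, and all experts remain neutral from then on.

Assumption 2 now holds. In solo and idle windows, take the position as the best expert. In a decoy window, take a raised expert in $[v,v+\sigma]$; the tag is not quiet, so the next position is at least $v+\sigma$. After stopping, and after the last full window, keep the previous best expert.

The probability of stopping is at most $3/16$. In case (a) it is zero. In case (b), the expected number of decoy windows is at most $\pi nS\le M/(4096s\ln M)$. By Markov's inequality, with probability at least $7/8$ they shift the position by at most $M/30$ in total. Solo windows produce at most one non-quiet tag per epoch. Eq. (6) then gives

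$$v+\sigma\le\lceil M/2\rceil+M/5+M/30+M/10\le M .$$

The second cause of stopping has probability at most $M(1-p)^\sigma\le1/M\le1/16$.

### A.4 Information in a Window and an Epoch

Let $\bar X_e$ be the product defining $X_e$, restricted to the first $m$ uses of $e$. Let $\mathbb E_e$ denote expectation over a window in which only $e$ is raised.

Under $Q$, the variables $\bar X_e-1$ are terminal values of centered martingales. No two of these martingales move in the same episode, so the variables are orthogonal. We claim that

$$\mathbb E_Q(\bar X_e-1)^2\le\kappa_e,\qquad\mathbb E_Q[\bar X_e^2\theta_e]\le4\kappa_e,\qquad\mathbb E_e\theta_e\le2\kappa_e .\tag{7}$$

Let $V$ be the first quantity, and let $X_{(j)}$ be the product stopped after $j$ uses. For $j\le m$, it has variance at most $V$. Since $\zeta^2\le1/(4m)$ and $X^2\le2+2(X-1)^2$,

$$V\le\frac1{4m}\sum_{j=1}^m\mathbb E_Q\big[X_{(j-1)}^2\mathbf 1\{N_e\ge j\}\big]\le\frac1{4m}\sum_{j=1}^m\big(2Q(N_e\ge j)+2V\big)=\frac{\kappa_e+V}2 .$$

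This proves the first bound. The second follows from $\bar X_e^2\theta_e\le2\theta_e+2(\bar X_e-1)^2$. For the third, $\theta_e$ is known at the $m$-th use or the end of the window, whichever comes first. Hence $\mathbb E_e\theta_e=\mathbb E_Q[\bar X_e\theta_e]\le\sqrt{4\kappa_e\cdot\kappa_e}$ by Cauchy–Schwarz.

**Likelihood ratios.** Let $P_0$ be the law of all transcripts and tags in the ideal process when every solo window is replaced by an idle one. It does not depend on $x$. In an ineligible window, the ideal process and $P_0$ have the same conditional law. In an eligible window with position $v$, denote their conditional likelihood ratio by $\lambda_v$.

In case (a), $T=m$ and $\lambda_v=\bar X_v$. In case (b), the tag $e$ has $Q$-density $\delta X_e\mathbf 1\{e\text{ exposed}\}$ under $P_0$. Therefore

$$\lambda_v=\begin{cases}\bar X_v\mathbf 1\{v\text{ not exposed}\}&\text{if the tag is quiet},\\ 1+(1-\pi)/\delta&\text{if the tag is }v,\\ 1&\text{otherwise.}\end{cases}\tag{8}$$

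For any candidate value $y$ of $x_i$, eligibility and retirement are functions of $y$ and the tagged history. Let $\mathcal L_{i,t}(y)$ be the product of the resulting ratios over the windows of epoch $i$ before $t$. Let $\mathcal L_i(y)$ be the product over the whole epoch. Let $A_t(y)$ indicate that the epoch has not retired before $t$. Given $x$, the likelihood ratio of the first $i$ epochs is $\prod_{j<i}\mathcal L_j(x_j)$.

**Lemma A.5 (One epoch).** *Under $P_0$, conditionally on the history before epoch $i$, we have $\mathbb E_0[\mathcal L_{i,t}(y)^2A_t(y)]\le9/8$. Moreover, for every real vector $b$,*

$$\mathbb E_0\Big(\sum_yb_y\mathcal L_i(y)\Big)^2\le\Big(\sum_yb_y\Big)^2+\chi\sum_yb_y^2 .\tag{9}$$

*Proof.* In an eligible window, Eqs. (7) and (8) give

$$\mathbb E_0\big[\lambda_v^2\mathbf 1\{\text{tag}\ne v\}\big]\le(1-\pi)(1+\kappa)+\pi\le1+\kappa .$$

Iterating over windows bounds the first quantity by $(1+\kappa)^n\le\exp(1/16)\le9/8$.

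Next, fix one window and real coefficients $\beta_v$ supported on light experts. In case (a), orthogonality gives

$$\mathbb E_0\Big(\sum_v\beta_v(\lambda_v-1)\Big)^2\le\kappa\|\beta\|^2 .$$

In case (b), on a quiet tag this sum equals

$$\sum_v\beta_v(\bar X_v-1)-\sum_{v\text{ exposed}}\beta_v\bar X_v .$$

The second sum has at most $s$ terms. By orthogonality, Cauchy–Schwarz and Eq. (7), quiet tags contribute at most $(2+8s)\kappa\|\beta\|^2$ to the second moment.

For light $v$, the tag $v$ has probability at most $\delta\,\mathbb E_v\theta_v\le2\delta\kappa$. On that tag, the sum has absolute value at most $|\beta_v|/\delta$. On all other tags it is zero. Since $2+8s\le1/\delta$,

$$\mathbb E_0\Big(\sum_v\beta_v(\lambda_v-1)\Big)^2\le\frac{3\kappa}\delta\|\beta\|^2 .$$

Finally, $\sum_yb_y\mathcal L_{i,t}(y)$ is a martingale in $t$ that starts at $\sum_yb_y$. Its increment has the form just considered, with $\beta_{y+\sigma a_t}=b_y\mathcal L_{i,t}(y)$ for eligible $y$ and zero otherwise. Eligibility implies $A_t(y)=1$, so $\mathbb E_0\|\beta\|^2\le\frac98\|b\|^2$. Summing over $n\le1/(16\kappa)$ windows, the variance is at most $\|b\|^2$ in case (a) and $\|b\|^2/(4\delta)$ in case (b). □

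### A.5 The Path Stays Hidden

**Lemma A.6 (Few intersections).** *Let $x'$ be an independent copy of $x$. For all $i$ and $y$,*

$$\mathbb E\Big[\mathbf 1\{x_i=x_i'=y\}\prod_{j<i}\big(1+\chi\mathbf 1\{x_j=x_j'\}\big)\Big]\le\frac8{M^2}.$$

*Proof.* Put $B_j=\mathbf 1\{z_j-z_i=z_j'-z_i'\}$. Averaging over the two offsets bounds the left side by $(2/M)^2\,\mathbb E\prod_{j<i}(1+\chi B_j)$.

For $j\le i$, let $\mathcal G_j$ be generated by $z'$ and by all $\xi_J$ with $J$ meeting $[j,S)$. It determines $B_j,\dots,B_i$. The set $[0,j)$ is a disjoint union of at most $L$ dyadic intervals. For each such $J$, the variable $\xi_J$ is uniform on $D|J|$ values and is not among those generating $\mathcal G_j$. It appears in $z_{j'}$ for every $j'\in J$, but not in $z_i$. Conditioning on all the other variables shows that $\mathbb E[B_{j'}\mid\mathcal G_j]\le1/(D|J|)$. Hence

$$\mathbb E\Big[\sum_{j'<j}B_{j'}\ \Big|\ \mathcal G_j\Big]\le L/D .$$

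Expand the product into terms $\chi^rB_{j_1}\cdots B_{j_r}$ with $i>j_1>\dots>j_r$. Summing out the smallest index repeatedly bounds its expectation by $\sum_{r\ge0}(\chi L/D)^r\le2$. □

**Proposition A.7 (Lower bound).** *With the parameters of Section A.3, either condition in Eq. (5) implies $R^*(M,K,\rho)\ge\Delta K/16$.*

*Proof.* For every real function $f$ of the first $i$ path values,

$$\mathbb E_0\Big(\sum_xf(x)\prod_{j<i}\mathcal L_j(x_j)\Big)^2\le\sum_{x,x'}f(x)f(x')\prod_{j<i}\big(1+\chi\mathbf 1\{x_j=x_j'\}\big).\tag{10}$$

This follows by induction on $i$: apply Eq. (9) to the last epoch, and then apply the induction hypothesis to each of the resulting squares.

Fix a full window $t$ in epoch $i$. For $y\in\{1,\dots,M\}$, define

$$F_y=\mathbb E_x\Big[\mathbf 1\{x_i=y\}\prod_{j<i}\mathcal L_j(x_j)\Big],$$

where $\mathbb E_x$ averages over the hidden path with the tagged history held fixed. Eq. (10) and Lemma A.6 give $\mathbb E_0F_y^2\le8/M^2$. Lemma A.5 then gives $\mathbb E_0[F_y^2\mathcal L_{i,t}(y)^2A_t(y)]\le9/M^2$.

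In the ideal process, consider the event that the epoch has not retired and the position is heavy. By Cauchy–Schwarz, its probability is

$$\sum_y\mathbb E_0\big[F_y\,\mathcal L_{i,t}(y)\,A_t(y)\,\mathbf 1\{y+\sigma a_t\text{ is heavy}\}\big]\le\sqrt{M\cdot\frac9{M^2}}\ \sqrt{\frac M{256}}<\frac14 .$$

An eligible window causes retirement with probability at most $\mathbb E_v\theta_v\le2\kappa$. So the epoch has retired before $t$ with probability at most $2\kappa n\le1/8$. The window is a decoy with probability at most $1/16$. The environment stops with probability at most $3/16$, and this covers positions above $M$. Therefore the actual environment plays window $t$ as a solo with probability at least

$$1-\tfrac14-\tfrac18-\tfrac1{16}-\tfrac3{16}=\tfrac38 .$$

Condition on this event and on the past. Since $N_v\le T\theta_v$, Eq. (7) shows that the window's expected regret is at least

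$$\sum_j\phi_j-\Delta\,\mathbb E_vN_v\ge(0.49-2\kappa)\Delta T\ge\Delta T/3 .$$

Regret is nonnegative in every episode, and there are at least $K/(2T)$ full windows. The total is at least $\frac38\cdot\frac13\cdot\frac12\,\Delta K=\Delta K/16$. □

### A.6 Combined Bound and Its Consequences

We use two published results.

- **Stationary lower bound** (Auer et al., 2002, proof of Theorem 5.1). For $K\ge M\ge2$, every allocator has pseudo-regret $\Omega(\sqrt{MK})$ on some stationary Bernoulli instance.
- **Switching upper bound** (Neu, 2015, Exp3-SIX). Fix $S\ge1$. Against any adaptive adversary and for every $\eta\in(0,1)$, with probability at least $1-\eta$, the regret to the best sequence in hindsight with at most $S$ switches is $O\big(\sqrt{SMK\ln(MK)}+\sqrt{MK}\ln(2/\eta)\big)$. The tuning does not depend on $\eta$.

*Proof of Theorem 1.* For the upper bound, note that $(v_k)$ is predictable and has at most $M-1$ switches. Integrating the switching bound over its tail gives $R^*=O(M\sqrt{K\ln K})$. Proposition A.3 gives $R^*=O(K\max\{\epsilon_0,\epsilon_1,\epsilon_2\}\ln^{3/2}K)$, and $R^*\le K$ always holds. The smallest of these three bounds is $O(\Phi\ln^{3/2}K)$.

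For the lower bound, set $\Delta=c_1\Phi/(K\ln M)$ for a small absolute constant $c_1\le(\ln2)/16$. Then $\Delta\le\Phi/(16K)\le1/16$. If $\Delta<\epsilon_0$, the stationary bound gives $R^*=\Omega(\Delta K)$. This includes the case $\rho=0$. Otherwise, let $s$ and $\Gamma$ be as in Section A.3.

- If $s=1$, then $\Phi\le M\sqrt K$ gives $\Gamma\le c_1^2M/\ln^2M$. Condition (a) holds for small $c_1$.
- If $s\ge2$, then $\Delta>\epsilon_2/4$ and $s\le128\Delta^3/\rho$. Since $\Phi/K\ge16\Delta>\max\{\epsilon_0,\epsilon_2\}$, Eq. (1) forces $\Phi/K\le\epsilon_1$. Hence
$$\Gamma^2s\le\frac{128\,\Delta^7K^2}{M^2\rho}\le\frac{128\,c_1^7M}{\ln^7M},$$
and condition (b) holds for small $c_1$.

In both cases, Proposition A.7 gives $R^*\ge\Delta K/16=c_1\Phi/(16\ln M)$. □

*Proof of Corollary 2.* Write $\Phi(k)=\Phi(M,k,\rho)$. By Eq. (1), $\Phi(k)/\sqrt k$ is nondecreasing, $\Phi(k)/k$ is nonincreasing, and $\Phi(k)=k$ for $k\le M$.

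For the upper bound, run a separate allocator for each scenario. Restart it at visit $2^j$ with horizon $2^j$, for $j=0,1,\dots$. Conditionally on starting, that run has expected regret $O(\Phi(2^j)\ln^{3/2}K)$; an unfinished run can be completed with frozen means. If scenario $z$ receives $K_z$ visits, these bounds sum geometrically to $O(\Phi(K_z)\ln^{3/2}K)$. Finally, $\Phi(K_z)\le(1+NK_z/K)\,\Phi(K/N)$, and these terms sum to $2N\Phi(K/N)$.

For the lower bound, present the scenarios one after another for $\lfloor K/N\rfloor$ episodes each. Apply Theorem 1 to each stretch, with the allocator conditioned on the preceding transcript. Freeze the means in any leftover episodes. □

*Proof of Corollary 3.* Put $\beta_k=\rho k/4$ if $\rho K\le1$, and $\beta_k=0$ otherwise. Take any instance satisfying Assumptions 1 and 2. When expert $e$ returns utility $Y$, report a success with probability $(\beta_k+Y/4)/c_e\le1$.

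The resulting cost-sensitive utility has mean $\beta_k+\mu_{k,e}/4$. It has the same maximizers, drift at most $\rho/2$, and one quarter of the regret. An allocator for such utilities therefore yields an allocator for the original problem with four times its regret, and Theorem 1 applies. If $\rho K\le1$, the increment $\rho/4$ of $\beta_k$ offsets any decrease in $\mu_{k,e}/4$, so every success probability is nondecreasing. □
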